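# Satisfiability of Propositional Inclusion Logic: Tractability by Treewidth and Unconditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmood and Virtema placed satisfiability of propositional inclusion logic in paraNP for the parameters arity and treewidth. They asked for its exact complexity under treewidth and under the number of disjunctions. We show that formulas of length $n$ and treewidth $w$ can be decided deterministically in time $2^{O(w)}n$, and that one disjunction already gives EXP-completeness. If $\kappa$ is the number of variables or the width of a given path decomposition, then time $2^\kappa\,\mathrm{poly}(n)$ suffices, and no deterministic random access machine achieves $(2-\varepsilon)^\kappa\,\mathrm{poly}(n)$. This lower bound uses no unproven hypothesis.

## 1 Introduction

In team semantics a formula is evaluated on a set of assignments, so that it can describe how variables depend on one another [17]. Inclusion logic [8] brings the inclusion dependencies of database theory into this setting. Its propositional version, PINC, has atoms $\mathbf x\subseteq\mathbf y$, which say that each value of $\mathbf x$ in the team is also a value of $\mathbf y$. The satisfiability problem (SAT) of PINC is EXP-complete [12].

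**Example 1.** The formula $(x\lor y)\land(\neg x\lor\neg y)\land x\subseteq y$ holds in the team $\{01,10\}$ but in no singleton. The satisfiability algorithms for dependence and independence logic [14, 15] search for a singleton team, so they do not carry over to PINC.

The parameterized complexity of PINC was studied by Mahmood and Virtema [15]. Their main theorem solves SAT nondeterministically in time $2^k\,\mathrm{poly}(n)$, where $k$ is the arity. They deduce paraNP-membership for treewidth, and they give a polynomial-time algorithm for formulas without disjunctions (*splits*). They leave open the exact complexity for treewidth and for the number of splits. We know of no later progress on these questions.

We answer both. For treewidth, the nondeterminism can be removed and the dependence on $n$ made linear. For pathwidth and for the number of variables we also determine the optimal base of the exponential, unconditionally. Table 1 lists the results. They hold for lax semantics. They also hold for strict semantics provided that, as in [15], teams may assign variables outside the formula.

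| Parameter | Known from [15] | This paper |
|---|---|---|
| treewidth $w$ | in paraNP | time $2^{O(w)}n$ (Cor. 9); base 3 given a decomposition (Thm. 8); no base below 2 (Thm. 10) |
| width $w$ of a given path decomposition | in paraNP | time $2^w\,\mathrm{poly}(w)\,n$ (Thm. 8); base optimal (Thm. 10) |
| number $v$ of variables | FPT | time $2^v\,\mathrm{poly}(n)$ (Cor. 9); base optimal (Thm. 10) |
| #splits | in P without splits | EXP-complete with one split (Thm. 15) |
| arity $k$ | nondeterministic time $2^k\,\mathrm{poly}(n)$ | the same with the rank $r\le k$ in place of $k$ (Thm. 7) |
| #splits, arity bound $k$ fixed | in NP | FPT for $k\le2$ (Thm. 7); NP-complete with one split for $k\ge3$ (Thm. 15) |

*Table 1. SAT for PINC. The lower bounds on the base concern deterministic random access machines.*

Several of our tools come from earlier work.

- Hella et al. [12] mark subteams by fresh variables.
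- Durand et al. [6] reduce model checking for inclusion logic to dual-Horn satisfiability.
- Local consistency on a tree of relations implies global consistency, by Beeri et al. [2].
- The deletion procedure in Theorem 7 resembles type elimination [16] and the maximal subteam algorithm of [11]. The latter already gives time $2^{O(v)}\mathrm{poly}(n)$.
- Unconditional lower bounds were derived from the time hierarchy theorem in [1, 3].
- Our simulation of random access follows Heath, Kolesnikov and Ostrovsky [10] and Heath [9]. They make memory single-use and route requests through a permutation network as they arrive. We give the simulation in full, because we need it to fit into almost exactly $\log t$ propositional variables for running time $t$.

## 2 Preliminaries

For FPT, paraNP and fpt-reductions we refer to [7].

**Machines.** A *RAM* is a deterministic word random access machine with finitely many polynomial-time word operations. Its words have $O(\log t)$ bits when its time bound is $t$. This model and the logarithmic-cost model of [4] simulate each other with overhead polylogarithmic in $t$. The hierarchy theorem of [4] therefore yields the following.

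**Proposition 2 ([4]).** Some language is decided by a RAM in time $2^m\,\mathrm{poly}(m)$ on inputs of length $m$, but by no RAM in time $O(2^{(1-\delta)m})$ for any $\delta>0$.

A CNF is *dual-Horn* if each clause has at most one negative literal.

**Proposition 3 ([5]).** In linear time one can find a model of a dual-Horn formula or determine that there is none.

**Propositional inclusion logic.** Formulas are built by $\land$ and $\lor$ from literals and atoms $\mathbf x\subseteq\mathbf y$. Here $\mathbf x$ and $\mathbf y$ are tuples of variables of equal length, called the *arity*. A team $T$ is a set of assignments with a common domain that includes the variables of the formula. Write $T[\mathbf x]=\{s(\mathbf x):s\in T\}$. Satisfaction is defined as follows.

- $T$ satisfies a literal if all its members do.
- $T\models\mathbf x\subseteq\mathbf y$ if $T[\mathbf x]\subseteq T[\mathbf y]$.
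- $T\models\psi_0\land\psi_1$ if $T$ satisfies both conjuncts.
- $T\models\psi_0\lor\psi_1$ if $T=T_0\cup T_1$ with $T_0\models\psi_0$ and $T_1\models\psi_1$.

This is *lax* semantics. *Strict* semantics also requires $T_0\cap T_1=\emptyset$. A formula without inclusion atoms holds in $T$ iff it holds classically in each member. We write such formulas with arbitrary connectives, meaning their negation normal form. A formula is *satisfiable* if a nonempty team satisfies it.

**Proposition 4 ([12]).** SAT for PINC is EXP-complete under polynomial-time many-one reductions.

Throughout, $n$ is the length of the input formula $\phi$. Our upper bounds allow a tuple to repeat a variable. The formulas in our lower bounds are *repetition-free*, meaning that no tuple does so.

## 3 Graph Representation of Formulas

**Syntax graph.** The *nodes* of $\phi$ are the nodes of its syntax tree, whose leaves are the literals and atoms. As in [14, 15], different occurrences of a subformula are different nodes. Theorem 16 treats the alternative convention.

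The graph $G_\phi$ has a vertex for each variable and each node, except that a positive literal is identified with its variable. Edges join each node to its children, each negative literal or atom to its variables, and any two variables of an atom.

**Treewidth.** A tree decomposition of a graph is a tree of vertex sets, called *bags*. Each edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. Every clique then lies in a bag. The width is the maximum bag size minus one. The treewidth of $\phi$, called formula-tw in [15], is the least width of a decomposition of $G_\phi$. A *path decomposition* is one whose tree is a path. As usual, we take decompositions to have $O(n)$ bags.

**Proposition 5 ([13]).** Given a graph with $n$ vertices and treewidth $w$, one can compute a tree decomposition of width at most $2w+1$ in time $2^{O(w)}n$.

Every tree with at most $n$ vertices has a path decomposition of width $O(\log n)$, computable in polynomial time. Apply this to the syntax tree and add all $v$ variables to every bag. This gives

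$$\text{a path decomposition of }G_\phi\text{ of width }v+O(\log n).\tag{1}$$

## 4 Complexity of satisfiability

We begin with a description of satisfiability that underlies all our algorithms. Take a fresh variable $e_\psi$, called a *marker*, for each node $\psi$. A *route* is an assignment to the variables of $\phi$ and the markers that satisfies the following conditions.

- **(R1)** $e_\phi=1$.
- **(R2)** If $\psi=\psi_0\land\psi_1$, then $e_\psi=e_{\psi_0}=e_{\psi_1}$.
- **(R3)** If $\psi=\psi_0\lor\psi_1$, then $e_\psi=e_{\psi_0}+e_{\psi_1}$ as integers.
- **(R4)** If $\psi$ is a literal and $e_\psi=1$, then $\psi$ is true.

Let $\alpha$ be a leaf $\mathbf x\subseteq\mathbf y$. A route $\rho$ with $\rho(e_\alpha)=1$ *raises* the pair $(\alpha,\rho(\mathbf x))$ and *meets* the pair $(\alpha,\rho(\mathbf y))$. A set of routes is *closed* if each pair raised by a member is met by a member.

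**Lemma 6.** The following are equivalent: (a) $\phi$ is satisfiable under lax semantics; (b) $\phi$ is satisfiable under strict semantics; (c) there is a nonempty closed set of routes.

*Proof.* Let $X$ be as in (c), and put $X_\psi=\{\rho\in X:\rho(e_\psi)=1\}$. By induction, $X_\psi$ strictly satisfies $\psi$. For leaves this follows from (R4) and closedness, and for inner nodes from (R2) and (R3). Since $X_\phi=X$, we obtain (b). Clearly (b) implies (a).

Assume (a), and fix subteams $T_\psi$ witnessing $T\models\phi$ for a nonempty $T$. Say that a route *comes from* $s\in T$ if it agrees with $s$ on the variables of $\phi$, and $s\in T_\psi$ whenever $e_\psi=1$. Let $X$ consist of all routes that come from members of $T$.

For each node $\chi$ and each $s\in T_\chi$, some route with $e_\chi=1$ comes from $s$. To find it, descend from the root. At each split reached, choose a disjunct whose team contains $s$, taking the one towards $\chi$ whenever $\chi$ lies below the split. In particular, $X\neq\emptyset$.

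Suppose a route coming from $s$ raises $(\alpha,a)$, where $\alpha$ is $\mathbf x\subseteq\mathbf y$. Then $s\in T_\alpha$, so some $s'\in T_\alpha$ has $s'(\mathbf y)=a$. A route with $e_\alpha=1$ that comes from $s'$ meets $(\alpha,a)$. Thus $X$ is closed. ∎

For an atom $\alpha=\mathbf x\subseteq\mathbf y$ of arity $k$, let $V_\alpha$ be the set of $a\in\{0,1\}^k$ such that $a_i=a_j$ whenever $x_i,x_j$ are the same variable or $y_i,y_j$ are the same variable. The *rank* of $\alpha$ is $\log_2|V_\alpha|$, and the rank of $\phi$ is the largest rank of its atoms. The rank is at most the arity. It is also at most the treewidth, since an atom and its variables form a clique.

Call $(\alpha,a)$ with $a\in V_\alpha$ a *demand*. Every pair raised in a closed set is also met, and hence is a demand. Part (a) of the next theorem contains the arity theorem of [15].

**Theorem 7.** Let $\phi$ have rank $r$.

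(a) A nondeterministic algorithm running in time $2^r\mathrm{poly}(n)$ can output a nonempty satisfying team iff $\phi$ is satisfiable.

(b) A deterministic algorithm decides satisfiability in time $2^{O(r)}\mathrm{poly}(n)$, using an oracle for classical CNFs with $O(n)$ variables.

(c) For arity at most two, satisfiability is decidable in time $2^{\#\mathrm{splits}}\mathrm{poly}(n)$.

*Proof.* (a) From a nonempty closed set keep one route and, for each raised demand, one route meeting it. The result is closed and has at most $1+2^rn$ members. Guess such a set, and check closedness by sorting the raised and the met pairs. By the proof of Lemma 6, it is a satisfying team.

(b) Let $D$ initially contain all demands. Call a route *admissible* if it raises only pairs in $D$. While some demand in $D$ is met by no admissible route, delete it. Then accept iff an admissible route exists.

At the end, the admissible routes form a closed set. Conversely, the members of any closed set remain admissible throughout, because they meet all the demands that they raise. Hence the algorithm is correct.

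It makes $O(4^rn^2)$ tests, each of which is a CNF in the variables of a route. Admissibility is expressed by the equalities defining $V_\alpha$ and by one clause for each deleted demand, all conditional on $e_\alpha$.

(c) Conditions (R1)–(R3) have at most $2^{\#\mathrm{splits}}$ solutions, obtained by choosing a side of each split. Once the markers are fixed, every test in (b) is a 2-CNF. ∎

**Removing the nondeterminism.** Our main results are Theorems 8 and 10. The first represents a closed set by its projections to the bags of a decomposition.

**Theorem 8.** Given $\phi$ and a tree decomposition of $G_\phi$ of width $w$, a RAM can construct an equisatisfiable dual-Horn formula, and so decide satisfiability, in time $3^w\mathrm{poly}(w)\,n$. For a path decomposition the time is $2^w\mathrm{poly}(w)\,n$.

*Proof.* We first distribute the markers over the bags.

For each node $\chi$, choose an original bag containing $\chi$ and its parent, if it has one. Insert a copy $h(\chi)$ next to that bag, keeping the tree a path if it was one. If $\chi$ is a positive literal, and so far represented by its variable, also add $\chi$ to $h(\chi)$ as a separate vertex. Now $h$ is injective, and bags have at most $w+2$ elements.

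Give each node $\psi$ a *centre* $c(\psi)$. For a leaf, this is a bag containing $\psi$ and its variables. For a node with children $\psi_0,\psi_1$, it is the median in the tree of $h(\psi),h(\psi_0),h(\psi_1)$.

The *legs* of $\psi$ are the paths from $c(\psi)$ to $h(\chi)$, where $\chi$ is $\psi$ or a child of $\psi$. They meet only in $c(\psi)$, and all their bags contain $\psi$. Add $e_\chi$ to every bag of the leg for $\chi$. After doing this for all nodes, remove the nodes from the bags, so that only variables and markers remain.

The bags containing $e_\chi$ form at most two paths that share $h(\chi)$, so they are connected. The bag $c(\psi)$ contains everything mentioned in the conditions (R1)–(R4) for $\psi$. For an atom $\alpha$, the bag $c(\alpha)$ contains $e_\alpha$ and the variables of $\alpha$.

A *row* of a bag $b$ is an assignment to $b$ that satisfies the conditions of all nodes centred at $b$.

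**Claim.** Each bag has $O(3^w)$ rows, and $O(2^w)$ rows if the tree is a path. They can be listed within these bounds times $\mathrm{poly}(w)$.

*Proof of Claim.* Each of the at most $w+2$ former elements of $b$ contributes at most one variable or marker, unless it is an inner node centred at $b$. Such a node contributes three markers. These have two permitted joint values for a conjunction and three for a split. If $j$ splits are centred at $b$, it therefore suffices to examine $2^{w+2-j}3^j$ candidates.

On a path, the median of three bags is one of them. So a split centred at $b$ is $\chi$ or the parent of $\chi$, for the unique $\chi$ with $h(\chi)=b$. Hence $j\le2$. ◁

Introduce a Boolean variable for each row of each bag, and call the row *selected* if this variable is true. Impose three requirements.

1. One fixed bag has a selected row.
2. For each ordered pair of adjacent bags $b,b'$ and each assignment $\eta$ to $b\cap b'$: if a selected row of $b$ extends $\eta$, then a selected row of $b'$ extends $\eta$.
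3. For each atom $\alpha$ and each word $a$: if a selected row of $c(\alpha)$ raises $(\alpha,a)$, then a selected row of $c(\alpha)$ meets it.

Requirement 1 is a positive clause. The others have the form $\bigvee A\to\bigvee B$, and we omit those with $A=\emptyset$. Using a new variable $z$, write each remaining one as the clauses $\neg p\lor z$ for $p\in A$, together with $\neg z\lor\bigvee B$. These clauses are dual-Horn.

Each tree edge and each atom contributes size linear in the number of rows involved. The sets $A,B$ are found by radix sorting. As there are $O(n)$ bags and the arities sum to at most $n$, the stated time bounds follow with Proposition 3.

If $X$ is a nonempty closed set, then selecting the restrictions of its members satisfies all three requirements.

Conversely, take a selection satisfying them, and let $X$ be the set of routes whose restrictions to all bags are selected. Every selected row extends to a member of $X$. Indeed, root the tree at its bag, and use requirement 2 to choose a selected row in each child that agrees with the row of its parent. Each variable and marker occupies a subtree, so these rows combine into one assignment. It is a route, since every condition is checked at a centre. Thus $X$ is nonempty by requirement 1 and closed by requirement 3. Lemma 6 completes the proof. ∎

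**Corollary 9.** SAT for PINC is decidable in time $2^{O(w)}n$ for treewidth $w$, and hence is FPT. A satisfying team, if there is one, can be output in time $2^{O(w)}n^2$. For $v$ variables, SAT is decidable in time $2^v\mathrm{poly}(n)$.

*Proof.* Combine Theorem 8 with Proposition 5 or with (1). To output a team, take one selected row. For each atom $\alpha$ and each demand $(\alpha,a)$ raised by a selected row of $c(\alpha)$, also take a selected row meeting it. Extend these at most $1+2^wn$ rows to members of $X$. They form a closed set. ∎

**Optimality of the base.** We now show that the base 2 cannot be lowered.

**Theorem 10.** Let $\kappa$ be the number of variables, the treewidth, or the width of a path decomposition supplied with the input. For no $\varepsilon\in(0,1)$ does a RAM decide SAT for PINC in time $(2-\varepsilon)^\kappa\mathrm{poly}(n)$. This holds even for repetition-free formulas.

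The proof encodes $2^m\mathrm{poly}(m)$ steps of a RAM with $m+O(\log m)$ variables. It passes through two intermediate formalisms, rules and networks.

An *overwrite* is a map on $\{0,1\}^\Delta$ that sets some specified positions to specified constants and keeps the others. A *rule* $(g;\sigma_1,\dots,\sigma_q)$ consists of a conjunction $g$ of literals over $x_1,\dots,x_\Delta$ and a list of overwrites, not both empty. Given a set of rules, the *derivable* words form the least set that contains $a$ whenever, for some rule, $a$ satisfies $g$ and the set contains $\sigma_1a,\dots,\sigma_qa$.

**Lemma 11.** Given rules whose overwrites set at most $\lambda$ positions each, one can construct in polynomial time a repetition-free formula with at most $\Delta+2\lambda$ variables that is satisfiable iff some word is not derivable.

*Proof.* Let $\mathbf x=x_1\dots x_\Delta$. Take $2\lambda$ further variables, and force half of them to be true and half to be false by literals. Obtain the tuple $\sigma\mathbf x$ by putting distinct such variables, of the appropriate values, at the positions set by $\sigma$. For each rule add the conjunct

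$$\neg g\ \lor\ \sigma_1\mathbf x\subseteq\mathbf x\ \lor\dots\lor\ \sigma_q\mathbf x\subseteq\mathbf x .$$

Suppose that a nonempty $T$ satisfies the formula, and let $U=T[\mathbf x]$. If $a\in U$ satisfies $g$, then an assignment with value $a$ belongs to the subteam of one of the atoms, so some $\sigma_ja$ lies in $U$. Thus the complement of $U$ is closed under the rules, and no member of $U$ is derivable.

Conversely, let $U\ne\emptyset$ be the set of underivable words, viewed as a team. Give $\neg g$ the members that falsify $g$, and give the $j$th atom the subteam $U_j=\{a\in U:\sigma_ja\in U\}$. These subteams cover $U$, since an uncovered word would be derivable. If $a\in U_j$, then $\sigma_ja\in U_j$, because $\sigma_j\sigma_j=\sigma_j$. So $U_j$ satisfies its atom, and $U$ satisfies the formula under lax semantics. ∎

A *network* of dimension $d$ has a finite set of names, and a *register* $R[u]$ for each name $R$ and each $u\in\{0,1\}^d$. Registers start empty and may receive words of a common length. An *instruction* has the form

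$$R[u]\leftarrow f\bigl(u,R_1[u\oplus z_1],\dots,R_q[u\oplus z_q]\bigr).$$

Here the $z_j$ are fixed masks, and $f$ is a partial function given by a Boolean circuit with an extra output gate that says whether $f$ is defined. The instruction applies at every $u$. Whenever the registers on the right have received words on which $f$ is defined, $R[u]$ receives the result.

A network is *consistent* if no register receives two different words. Its *size* is the length of its list of instructions, including the circuits, which we take to be at least $d$. We identify indices with numbers in binary. An instruction may also refer to the index $u-1$: use one copy for each mask $0^{d-i}1^i$, and let $f$ test that the mask is the right one.

**Lemma 12.** Given a consistent network of dimension $d$ and size $L$, and a register $R^*[u^*]$, one can construct in polynomial time a repetition-free formula with $d+O(\log L)$ variables. It is unsatisfiable iff $R^*[u^*]$ receives a word beginning with 1.

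*Proof.* By copying through new names, one bit flip at a time, we may assume that each mask contains at most one 1. Let all gates have fan-in at most two. By conjoining tautologies, make each definedness gate depend syntactically on all inputs of its circuit.

We use *facts* $P(u)$, where $u\in\{0,1\}^d$ and $P$ is a label. The label $\langle R,i,c\rangle$ means that bit $i$ of $R[u]$ is $c$. The label $\langle\gamma,c\rangle$ means that gate $\gamma$ has value $c$ when its instruction is applied at $u$. For each instruction take the following rules.

- If $\gamma$ is a constant or reads a bit of $u$, then $\langle\gamma,c\rangle(u)$ holds when that constant or bit is $c$.
- If $\gamma$ reads bit $i$ of $R_j[u\oplus z_j]$, then $\langle\gamma,c\rangle(u)$ follows from $\langle R_j,i,c\rangle(u\oplus z_j)$.
- Each inner gate has one rule for each line of its truth table.
- The fact $\langle R,i,c\rangle(u)$ follows if, at $u$, the $i$th output gate has value $c$ and the definedness gate has value 1.

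By consistency and induction on derivations, each derived register fact is correct. In the same induction, a derived gate fact means that all registers feeding the gate receive words, and that the gate takes the stated value on them. Conversely, induction on the order in which registers are filled shows that every correct register fact is derived.

Add one more label $Z$ with three kinds of rules:

- $Z(u^*)$ follows from $\langle R^*,1,1\rangle(u^*)$;
- $Z(u)$ follows from $Z(u')$ whenever $u$ and $u'$ differ in one bit;
- $P(u)$ follows from $Z(u)$ for every label code $P$, including unused codes.

Now all facts are derivable iff $R^*[u^*]$ receives a word beginning with 1.

Encode labels by $\ell=O(\log L)$ bits, so that facts are words of length $\ell+d$. A rule that flips an index bit becomes two rules, each of which tests that bit in $g$ and overwrites it by the opposite constant. Each premise then overwrites the label and at most one index bit. Apply Lemma 11 with $\lambda=\ell+1$. ∎

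**Lemma 13.** Let $M$ be a RAM that decides a language in time $2^m\mathrm{poly}(m)$. Given an input $x$ of length $m$, one can construct in polynomial time a consistent network of dimension $m+O(\log m)$ and a register that receives a word beginning with 1 iff $M$ rejects $x$.

*Proof.* As in [9], we first arrange that no memory cell is read twice.

**Claim I.** In polynomial time one can compute $d=m+O(\log m)$, a word $s_0$, and circuits $\mathrm{adr}$ and $\mathrm{step}$ with the following property. Put $N=2^{d-1}$, let $s_u$ be the zero word for $N\le u<2N$, and define

$$a_t=\mathrm{adr}(s_t)\quad(t<N),\qquad s_{t+1}=\mathrm{step}(s_t,s_{a_t})\quad(t<N-1).$$

Then the $a_t$ are pairwise distinct, each satisfies $a_t\le t$ or $a_t=N+t$, and $s_{N-1}$ begins with 1 iff $M$ rejects $x$.

*Proof of Claim.* Represent the memory of $M$ by a binary trie whose depth is the word length $W=O(m)$. Values are stored at the leaves, and a null pointer represents a subtree of zeros. The word $s_t$ has length $\mathrm{poly}(m)$. It holds a rejection flag, $t$, $x$, the processor state, a root pointer, a workspace, and at most one newly created trie node. A pointer is the time at which its target was created.

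To access an address, read the nodes on its root-to-leaf path, one per step, and keep them in the workspace. Then create a new copy of this path, leaf first and one node per step, retaining the pointers that leave the path. Finally update the root pointer. Do this for loads as well as stores. Every node that was read is now unreachable, so it is never read again.

A step that needs no node uses the address $N+t$. Initial stores place the input in memory, and the simulation idles once $M$ halts. Each step of $M$ costs $O(W)$ steps, so $N=2^m\mathrm{poly}(m)$ suffices. The functions $\mathrm{adr}$ and $\mathrm{step}$ are computable in polynomial time, which gives the circuits. ◁

We next route request $t$ from index $t$ to index $a_t$. For $0\le j\le d$, let $r_j(t)$ be the number of $t'<t$ such that $a_{t'}$ and $a_t$ have the same first $j$ bits. The addresses are distinct, so $r_j(t)<2^{d-j}$.

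Let $p_j(t)$ consist of the first $j$ bits of $a_t$, followed by $r_j(t)$ written with $d-j$ bits. Each $p_j$ is injective, $p_0(t)=t$, and $p_d(t)=a_t$. For $1\le i\le d-j$, obtain $p_{j,i}(t)$ from $p_j(t)$ by replacing its last $i$ bits with those of $p_{j+1}(t)$.

**Claim II.** For fixed $j,i$ and $c\in\{0,1\}$, the map $p_{j,i}$ is injective on those $t$ for which bit $j+1$ of $a_t$ is $c$.

*Proof of Claim.* For $i=d-j$ the map is $p_{j+1}$. Let $i<d-j$, and suppose that $t'<t$ collide. Their addresses share the first $j+1$ bits, and $r_j(t')$ and $r_j(t)$ agree outside their last $i$ bits. Hence

$$0<r_{j+1}(t)-r_{j+1}(t')\le r_j(t)-r_j(t')<2^i .$$

But the collision also gives $r_{j+1}(t)\equiv r_{j+1}(t')\pmod{2^i}$, a contradiction. ◁

For $j<d$ let $K_j(t)=(a_t,n_0,n_1)$. Here $n_c$ counts the $t'\le t$ whose address starts with the first $j$ bits of $a_t$ followed by $c$. This word determines $p_j(t)$ and $p_{j+1}(t)$.

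The *chain* of $t$ is a sequence of registers. For $j=0,\dots,d-1$ in turn, with $c$ denoting bit $j+1$ of $a_t$, it visits

$$A_j[p_j(t)],\quad C_j[p_j(t)],\quad F_{j,1,c}[p_{j,1}(t)],\ \dots,\ F_{j,d-j,c}[p_{j,d-j}(t)].$$

It ends in $A_d[a_t]$. By Claim II and the injectivity of the $p_j$, different chains are disjoint. Consecutive indices in a chain differ in at most one bit.

We assign *intended words* as follows.

- On the chain of $t$, the $A_j$-registers hold $a_t$, and the $C_j$- and $F_{j,i,c}$-registers hold $K_j(t)$.
- Each register $R[u]$ on this chain has a twin $\bar R[u]$, which holds $s_{a_t}$.
- For one further name $S$, the register $S[u]$ holds $s_u$.

The name, index and intended word of a chain register determine its successor in polynomial time. For $C$- and $F$-registers they also determine the intended word of the successor. The network has the following instructions.

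1. Set $S[0]\leftarrow s_0$, and set $S[u]$ to zero for $u\ge N$. For $u<N$, set $A_0[u]\leftarrow\mathrm{adr}(S[u])$.
2. To fill $C_j[u]$, read the address from $A_j[u]$. Take the counters $(0,0)$ if the last $d-j$ bits of $u$ are zero, and otherwise take those of $C_j[u-1]$. Increment the counter named by bit $j+1$ of the address.
3. If the word in a $C$- or $F$-register $R[u\oplus z]$ designates $R'[u]$ as its successor, give $R'[u]$ the corresponding word.
4. If $A_d[u]$ is filled, set $\bar A_d[u]\leftarrow S[u]$. If the word in $R[u]$ designates $R'[u\oplus z]$ as its successor, set $\bar R[u]\leftarrow\bar R'[u\oplus z]$.
5. For $0<u<N$, set $S[u]\leftarrow\mathrm{step}(S[u-1],\bar A_0[u-1])$.

Items 3 and 4 have one instruction for each relevant pair of names and each mask $z$ with at most one 1. There are $O(d^2)$ names, so the network can be written down in polynomial time.

An instruction that fires on intended words writes the intended word of its target register. For item 2, note that if $r_j(t)>0$, then $p_j(t)-1=p_j(t')$ for the latest $t'<t$ whose address has the same first $j$ bits. For the other items this is immediate from the definitions. By induction, only intended words are ever received, so the network is consistent.

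Finally, suppose that $S[0],\dots,S[t]$ and the chains of all $t'<t$ are filled. Items 1–3 fill the chain of $t$. The register $S[a_t]$ is filled, since $a_t\le t$ or $a_t\ge N$. Item 4 carries its word back to $\bar A_0[t]$, and item 5 fills $S[t+1]$ if $t+1<N$. By induction, $S[N-1]$ receives $s_{N-1}$. This is the required register. ∎

*Proof of Theorem 10.* Apply Lemmas 13 and 12 to a RAM for the language of Proposition 2. An input of length $m$ becomes, in polynomial time, a repetition-free formula with $m+O(\log m)$ variables that is satisfiable iff the input belongs to the language. By (1), we can also supply a path decomposition of width $m+O(\log m)$.

An algorithm as in the theorem would therefore decide the language in time $(2-\varepsilon)^m\mathrm{poly}(m)$. This contradicts Proposition 2. ∎

The arity of a repetition-free formula is at most its number of variables. The same reduction therefore bears on the nondeterministic bound of [15].

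**Corollary 14.** Suppose that, for some $\varepsilon\in(0,1)$, SAT for PINC has a nondeterministic algorithm running in time $(2-\varepsilon)^k\mathrm{poly}(n)$, where $k$ is the arity. Then there is $\delta>0$ such that every language decided by a RAM in time $2^m\mathrm{poly}(m)$ is accepted nondeterministically in time $O(2^{(1-\delta)m})$.

**The number of splits.** Repetition-free formulas without splits are decidable in polynomial time by [15]. The labelling procedure given there needs this restriction, since it accepts the unsatisfiable formula $x\land\neg y\land xy\subseteq zz$. One split already gives the full complexity of the logic.

**Theorem 15.** A formula of arity $k$ can be transformed in polynomial time into an equisatisfiable repetition-free formula with one split and arity at most $\max(k+1,3)$. Hence SAT with one split is EXP-complete, and it is NP-complete for each fixed arity bound $k\ge3$.

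*Proof.* For each atom $\alpha=\mathbf x\subseteq\mathbf y$, take tuples $\mathbf x',\mathbf y'$ of fresh distinct variables. Let $\theta$ consist of (R1)–(R4) and all the equivalences $x'_i\leftrightarrow(e_\alpha\land x_i)$ and $y'_i\leftrightarrow(e_\alpha\land y_i)$. Its models correspond to the routes.

A set of routes is closed iff the corresponding team satisfies all the atoms

$$\alpha':=\ e_\alpha\mathbf x'\subseteq e_\alpha\mathbf y',$$

because a route with $e_\alpha=0$ is its own witness. Using padding variables, write $\theta$ as a CNF with three distinct variables in each clause. By Lemma 6, $\phi$ is equisatisfiable with $\theta\land\bigwedge_\alpha\alpha'$.

On seven new variables define

$$\gamma:=\ b_1b_2\subseteq g_3h\ \land\ \bigl((g_3\land\neg g_4)\lor(\neg g_3\land g_4\land h\land g_1g_2\subseteq b_1b_2)\bigr).$$

If $T\models\gamma$, then every member of $T$ satisfies $g_3\lor h$, and so also $b_1\lor b_2$. Members with $g_3=0$ lie in the second disjunct and therefore satisfy $g_1\lor g_2$. Thus

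$$T[g_3g_4]\subseteq\{01,10\},\qquad T[g_1g_2g_3]\subseteq\{0,1\}^3\setminus\{000\}.\tag{2}$$

Let $\Gamma$ be the team of all assignments to these seven variables that satisfy $g_3\ne g_4$, $b_1\lor b_2$ and $\neg g_3\to(h\land(g_1\lor g_2))$. Splitting by the value of $g_3$ shows that $\Gamma\models\gamma$, since both sides of each atom then take exactly the values $01,10,11$. For $\Gamma$, both inclusions in (2) are equalities.

Take a new variable $\bar p$ for each variable $p$ of $\theta$. Let $\phi'$ be the conjunction of:

- $\gamma$ and all the atoms $\alpha'$;
- the atoms $p\bar p\subseteq g_3g_4$;
- for each clause $\ell_1\lor\ell_2\lor\ell_3$ of $\theta$, the atom $\ell_1\ell_2\ell_3\subseteq g_1g_2g_3$, with $\bar p$ written for $\neg p$.

By (2), each team satisfying $\phi'$ satisfies $\theta\land\bigwedge_\alpha\alpha'$. Conversely, take a team for the latter formula, set $\bar p=1-p$, and form its product with $\Gamma$. The result satisfies $\phi'$.

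EXP-completeness follows from Proposition 4. Applying the transformation to classical formulas gives NP-hardness at arity three, and Theorem 7(a) gives membership in NP. ∎

**Merging equal subformulas.** Let $G^*_\phi$ be obtained from $G_\phi$ by identifying all occurrences of the same subformula. For this graph the paraNP upper bound is exact.

**Theorem 16.** SAT for PINC parameterized by the treewidth of $G^*_\phi$ is paraNP-complete, even for arity one.

*Proof.* An atom and its variables still form a clique, so membership follows from Theorem 7(a). We prove NP-hardness for bounded treewidth.

Let $C_1,\dots,C_m$ be clauses. List all literals over their variables as $\ell_1,\dots,\ell_q$, with complementary literals adjacent. Put $J=\{\mu q-i+1:\ell_i\in C_\mu\}$. A *cell* is a pair $(j,i)$ with $1\le j\le mq$ and $1\le i\le q$, and it is *good* if $j-i+1\in J$. Thus $(\mu q,i)$ is good iff $\ell_i\in C_\mu$.

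Take new variables $t,c,d_0,d_1,g_1,\dots,g_{mq+2},h_1,\dots,h_{q+2}$. Abbreviate $R_j:=g_j\land\neg g_{j+1}$ and $P_i:=h_i\land\neg h_{i+1}$. Subscripts of $d$, and of $\psi$ below, are taken modulo two. Let $\theta$ be the conjunction of the following classical formulas:

- $t$, and "exactly one of $c,d_0,d_1$ is true";
- for each $i\le q+1$, the formula $h_{i+1}\to h_i$;
- for each $j\le mq+1$, the conjunction of $g_{j+1}\to g_j$, of $R_j\to d_j$ and, if $j\notin J$, of $\neg(R_j\land P_1)$.

Under $\theta$, at most one $R_j$ and at most one $P_i$ hold. Let $A_j:=R_j\lor(R_{j+1}\land\neg P_1)$, with the further disjunct $c$ when $q$ divides $j$. Define

$$\psi_b:=\bigvee_{i=1}^q\Bigl(t\subseteq d_b\ \land\ \bigl((c\land\ell_i)\lor(d_b\land P_i)\lor(d_{b+1}\land P_{i+1})\bigr)\Bigr),$$

$$\phi:=\theta\ \land\ t\subseteq c\ \land\ \bigwedge_{j=1}^{mq}\bigl(\neg A_j\lor(A_j\land\psi_j)\bigr).$$

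Suppose that a nonempty team satisfies $\phi$. Let $T_{j,i}$ be the subteam of the $i$th disjunct of $\psi_j$ in the $j$th conjunct. We show by induction on $i$ that $(j,i)$ is good whenever $j\ge i$ and $T_{j,i}\neq\emptyset$.

The atom $t\subseteq d_j$ supplies $s\in T_{j,i}$ with $s(d_j)=1$. This $s$ satisfies $P_i$ and $A_j$. It falsifies $c$ and $R_{j+1}$, so it satisfies $R_j$. If $i=1$, then $\theta$ gives $j\in J$. If $i>1$, then $s$ satisfies $A_{j-1}$, and the only disjunct of $\psi_{j-1}$ that can contain it is number $i-1$. So $T_{j-1,i-1}\ne\emptyset$, and the induction hypothesis applies.

By $t\subseteq c$, some assignment has $c=1$. For each $\mu$ it lies in some $T_{\mu q,i}$. It then satisfies $\ell_i$, and $\ell_i\in C_\mu$ because the cell is good. Hence the clauses are satisfiable.

Conversely, extend a model of the clauses to a model of $\theta$ in which $c$ is true and no $R_j$ holds. For each $\mu$, send it to a cell $(\mu q,i)$ such that $\ell_i\in C_\mu$ is true. For every good cell $(j,i)$, add a model of $\theta\land R_j\land P_i$. Send it to $(j,i)$ and, if $i>1$, to the good cell $(j-1,i-1)$.

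In all remaining conjuncts, these assignments satisfy the first disjunct. Only good cells are occupied, and each good cell $(j,i)$ contains an assignment with $d_j=1$. So the team satisfies $\phi$.

It remains to bound the treewidth. Nest the long conjunctions and disjunctions in order of their indices. Regard $\psi_0,\psi_1,t,c,d_0,d_1,h_1,h_2$ as *global symbols*. Each member of a long conjunction or disjunction then has bounded size. Apart from global symbols, a member indexed by $j$ mentions only $g_j,g_{j+1},g_{j+2}$. A member indexed by $i$ mentions only $h_i,h_{i+1},h_{i+2}$ and the variable of $\ell_i$.

Delete from $G^*_\phi$ the boundedly many subformulas built from global symbols alone, and the boundedly many conjunctions that join the main parts of $\phi$. Group each remaining vertex by the first index $j$, or $i$, at which it occurs. The groups have bounded size, and edges join only groups of the same kind whose indices are at bounded distance. A sliding window over the groups is thus a path decomposition of bounded width. Adding the deleted vertices to every bag gives one for $G^*_\phi$. ∎

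## 5 Concluding Remarks

Both classification questions of [15] are now answered. Under treewidth, satisfiability of PINC is FPT, as it is for dependence and independence logic. Under the number of splits those two logics are FPT [14, 15], whereas PINC is EXP-complete with a single split. Since P ≠ EXP, it is not even in XP for this parameter.

For the number of variables and for given path decompositions, the optimal deterministic base is 2. For given tree decompositions we have shown only that it lies between 2 and 3. The loss in Theorem 8 occurs at branching bags that are the centres of many splits, and we leave open whether it can be avoided. Theorem 10 also does not cover randomized algorithms.

## References

1. A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2), 1984.
2. C. Beeri, R. Fagin, D. Maier, M. Yannakakis. On the desirability of acyclic database schemes. *J. ACM* 30(3), 1983.
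3. C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. arXiv:1205.0679.
4. S. A. Cook, R. A. Reckhow. Time bounded random access machines. *J. Comput. Syst. Sci.* 7(4), 1973.
5. W. F. Dowling, J. H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1(3), 1984.
6. A. Durand, J. Kontinen, N. de Rugy-Altherre, J. Väänänen. Tractability frontier of data complexity in team semantics. arXiv:1503.01144.
7. J. Flum, M. Grohe. *Parameterized Complexity Theory*. Springer, 2006.
8. P. Galliani. Inclusion and exclusion dependencies in team semantics. *Ann. Pure Appl. Logic* 163(1), 2012.
9. D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133.
10. D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. *CRYPTO* 2023.
11. L. Hella, A. Kuusisto, A. Meier, J. Virtema. Model checking and validity in propositional and modal inclusion logics. arXiv:1609.06951.
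12. L. Hella, A. Kuusisto, A. Meier, H. Vollmer. Satisfiability of modal inclusion logic: lax and strict semantics. arXiv:1504.06409.
13. T. Korhonen. A single-exponential time 2-approximation algorithm for treewidth. *FOCS* 2021.
14. Y. Mahmood, A. Meier. Parameterised complexity of model checking and satisfiability in propositional dependence logic. arXiv:1904.06107.
15. Y. Mahmood, J. Virtema. Parameterized complexity of propositional inclusion and independence logic. *WoLLIC* 2023, LNCS 13923, 274–291. arXiv:2105.14887.
16. V. R. Pratt. Models of program logics. *FOCS* 1979.
17. J. Väänänen. *Dependence Logic*. Cambridge University Press, 2007.
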